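# ESTIMATION FOR A PARTIAL-LINEAR SINGLE-INDEX MODEL WITH ARBITRARY LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partial-linear single-index model whose linear covariate is driven by a second index, and we ask what the angle between the two indices is worth. The answer is that it replaces all smoothness of the links. If the indices are not parallel and the unknown covariate density is Hölder of order $s>1/2$ on a ball, the linear coefficient can be estimated at rate $n^{-1/2}$, uniformly over all bounded measurable links. Over this class neither link and neither index can be estimated. The exponent $1/2$ is sharp in every dimension. For smooth densities the critical angle is $n^{-1}$, and at angle $n^{-\nu}$, $0\le\nu<2$, the minimax exponent tends to $\min(1/2,1-\nu/2)$ as the smoothness grows. The estimator is based on the saddle value of a doubly robust statistic over pairs of directions. A second stage makes it asymptotically normal.

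*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Double robustness, minimax rate, Radon transform, ridge function, two-stage estimation.

## 1 Introduction

Wang, Xue, Zhu and Chong (2010) studied the model
$$Y=Z^T\theta_0+g(X^T\beta_0)+e,\qquad (X,Z)\in R^p\times R^q, \tag{1.1}$$
together with a dimension reduction assumption on the linear covariate,
$$Z=\phi(X^T\beta_Z)+\eta. \tag{1.2}$$
As in their main development, we take $\beta_0$ and $\beta_Z$ to be unit vectors. They use (1.2) to start a two-stage algorithm, and they report simulations for two configurations, with $\beta_Z$ parallel and orthogonal to $\beta_0$. Their theory makes no distinction between the two. We ask whether the angle between the indices changes the difficulty of estimating $\theta_0$.

The existing theory for (1.1) assumes a link with at least two derivatives and a $\sqrt n$-estimable index; see Carroll, Fan, Gijbels and Wand (1997), Xia and Härdle (2006), Liang, Liu, Li and Tsai (2010), and Wang et al. (2010) with the correction by Li et al. (2011). Eftekhari, Banerjee and Ritov (2021) allow discontinuous links in a single-index model, but rely on a symmetric design. For general partial linear models, the known error bounds involve the product of the approximation errors for the two regression functions [Donald and Newey (1994), Robins et al. (2008), Newey and Robins (2018), McClean et al. (2024)]. The sharpest results for black-box learners are those of Gu, Yin, Cai and Fan (2026), Gu (2026), and Hu and Simchi-Levi (2026). For example, Gu (2026) obtains the rate $n^{-1/2}+\delta_1\delta_2+\delta^2$, where $\delta_1,\delta_2$ are the approximation errors and $\delta$ is the stochastic error of the learner. If $g$ and $\phi$ range over all bounded measurable functions, no choice of learner makes this bound tend to zero.

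Yet $\theta_0$ remains estimable. Averaging $\phi(X^T\beta_Z)$ over a hyperplane orthogonal to $\beta_0$ integrates across the argument of $\phi$, so the average is as smooth as the density of $X$. Such near-orthogonality of ridge functions is classical [Hamaker and Solmon (1978), Donoho and Johnstone (1989)]. The difficulty is that $\beta_0$ is unknown, and a rapidly oscillating link is indistinguishable from noise. Our procedure therefore does not try to find either index. Let $s$ be the Hölder exponent of the density of $X$. The results are as follows.

1. At any fixed nonzero angle, and for $s>1/2$, one estimator has risk $O(n^{-1/2})$ uniformly over all bounded links. It uses neither $s$ nor the angle. For fixed nonconstant links, a second stage is asymptotically normal.

2. For $s<1/2$ no estimator attains this rate. This holds even if the indices are known and orthogonal and the errors are Gaussian and independent of $X$. The threshold does not depend on $p$.

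3. For smooth densities the parametric rate survives at every angle $n^{-\nu}$ with $\nu<1$. Thus angles far below $n^{-1/2}$, the usual accuracy of an index estimate, suffice. For $1<\nu<2$ the minimax exponent tends to $1-\nu/2$ as $s\to\infty$.

Section 2 describes the procedure and states the results. Section 3 proves the theorems, using six lemmas collected in the Appendix. The paper is theoretical and contains no numerical study.

## 2 Methodology and Main Results

### 2.1 Estimating Procedures

Let $p\ge2$. We observe $4n$ independent copies $O_i=(X_i,Z_i,Y_i)$, divided into blocks $I_0,\dots,I_3$ of size $n$, and write $\mathbb P_k$ for the average over $I_k$. Assume $|\theta_0|\le M$, and let $B$ be the closed unit ball of $R^p$. We fix three ingredients:

- an infinitely differentiable weight $0\le\psi\le1$, supported in the interior of $B$ and equal to one on $B/2$;
- an even Schwartz kernel $K$ whose Fourier transform takes values in $[0,1]$ and equals one near the origin, with $K_h=h^{-1}K(\cdot/h)$;
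- an $n^{-7}$-net $\mathcal G$ of the unit sphere with $O(n^{7(p-1)})$ points.

The bandwidths are
$$h_1=n^{-1}\log^4n,\qquad h_2=h_1/\log n. \tag{2.1}$$
For a response $A$, such as $Y-Z^T\theta$, $Z$ or the constant $1$, and for $k=1,2$, put
$$\hat S^k_bA(x)=\frac1n\sum_{j\in I_k}\psi(X_j)A_jK_{h_k}\{b^T(x-X_j)\},\qquad \hat D^k_bA(O)=A\,\hat S_b^k1(X)-\hat S_b^kA(X).$$
Thus $\hat D_b^kA$ is the residual from smoothing $A$ along $b$, multiplied by a density estimate.

**Algorithm for Stage One:**

1. For all $b,c\in\mathcal G$, compute the vector
$$T_A(b,c)=\mathbb P_0\big[\psi\,\hat D^1_bA\;\hat D^2_cZ\big],\qquad A=Y-Z^T\theta,$$
which is affine in $\theta$.

2. Let $\hat\theta$ minimize, over $|\theta|\le M$, the continuous function
$$\Psi(\theta)=\max_{|v|=1}\ \max_{c\in\mathcal G}\ \min_{b\in\mathcal G}\ v^TT_{Y-Z^T\theta}(b,c). \tag{2.2}$$

**Algorithm for Stage Two:**

3. Let $\mathcal M$ be the set of monomials in $x$ of degree at most $\log n$, and put $U^k_A(b)=\max_{m\in\mathcal M}|\mathbb P_0[\psi m\hat D_b^kA]|$. Define
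$$\mathcal G_1=\{b\in\mathcal G:U^1_{Y-Z^T\hat\theta}(b)\le n^{-1/4}\},\qquad \mathcal G_2=\{c\in\mathcal G:U^2_Z(c)\le n^{-1/4}\}.$$

4. Repeat Step 2 with $b\in\mathcal G_1$ and $c\in\mathcal G_2$, and call the result $\tilde\theta$. If either set is empty, put $\tilde\theta=\hat\theta$.

Regard $T_A(b,c)$ as an array with rows $b$ and columns $c$. At $\theta=\theta_0$, the whole row $b=\beta_0$ and the whole column $c=\beta_Z$ are nearly zero. The row bounds the saddle value from above and the column bounds it from below, so it does not matter where they lie.

Angles below $1/n$ require bandwidths below $1/n$, and the product of two residuals is then too variable. For this range we use a variant. For bounded $w$ supported in $B$, define
$$R_bw(u)=\int_{b^Tx=u}w,\qquad S^k_bw(x)=(K_{h_k}*R_bw)(b^Tx).$$
Let $f$ be the density of $X$ and let $F=\psi f$. Let $\hat F$ be the restriction to $B$ of the kernel estimator of $F$ based on $I_3$, with weights $\psi(X_j)$, the $p$-fold product of $K$, and bandwidth $(\log n/n)^{1/(2s+p)}$. With $f_1=S_b^1\hat F$ and $f_2=S_c^2\hat F$, put
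$$T^*_A(b,c)=\mathbb P_0\big[\psi\{AZf_1f_2-Af_1\hat S_c^2Z-Zf_2\hat S^1_bA\}\big]+\int\hat F\,\hat S^1_bA\;\hat S^2_cZ\,dx.$$
Let $\theta^*$ be the result of Step 2 with $T^*$ in place of $T$ and with $h_1=\alpha n^{-1/s}$, $h_2=h_1/\log n$. Here $s$ and $\alpha$ are as in Section 2.2.

**Remark 1.** Several ingredients are borrowed. Density weighting goes back to Powell, Stock and Stoker (1989), and fitting the two residuals on separate blocks to Newey and Robins (2018). Cui and Tchetgen Tchetgen (2024) use the row and column structure of a doubly robust statistic to select nuisance learners. Min–max combinations of estimators indexed by pairs of models appear in Cai and Low (2004) and Juditsky and Nemirovski (2020). In those works the bounds involve the logarithm of the number of candidates. Lemma A.5 shows that no such price is paid here.

### 2.2 Main results

Write $\|\cdot\|_s$ for the Hölder norm of order $s$, with integer $s$ meaning Lipschitz derivatives of order $s-1$. Write $\sin(b,c)=\|bb^T-cc^T\|_{\rm op}$ for the sine of the angle between two lines. Let $\mathcal P(s,\alpha)$ be the set of laws that satisfy (1.1), (1.2) and the following conditions.

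**C1.** On $B$, the law of $X$ has a density $f\ge1/M$ with $\|f\|_s\le M$.

**C2.** The links $g$ and $\phi$ are Borel functions, and $|g|,|\phi|,|\theta_0|\le M$.

**C3.** Given $X$, the variables $e$, $\eta$ and $e\eta$ have mean zero. Moreover $E(\eta\eta^T|X)\ge M^{-1}I_q$ and $E[\exp\{(e^2+|\eta|^2)/M\}|X]\le2$.

**C4.** $\sin(\beta_0,\beta_Z)\ge\alpha$.

**Remark 2.** Nothing is assumed about the law of $X$ outside $B$, and any known ball can be moved to $B$ by a change of location and scale. Condition C3 covers heteroscedastic errors and binary $Z$, which the independence of $\eta$ and $X$ assumed by Wang et al. (2010) generally excludes. Constant links are allowed, so the indices need not be identifiable.

Below, $C$ denotes constants depending only on $p,q,s,M,\psi$ and $K$.

**Theorem 1.** *For all $s>0$ and $0<\alpha\le1$,*
$$\sup_{\mathcal P(s,\alpha)}E|\hat\theta-\theta_0|\le C\Big\{n^{-1/2}+\Big(\frac{\log^4n}{n\alpha}\Big)^{s}\Big\}.$$

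For the limit law, put $\omega=\psi(X)\,R_{\beta_0}F(X^T\beta_0)\,R_{\beta_Z}F(X^T\beta_Z)$ and $\Gamma=E(\omega\eta\eta^T)$.

**Theorem 2.** *Fix a law in $\mathcal P(s,\alpha)$ with $s>1/2$, $\alpha>0$ and $|\theta_0|<M$. Suppose that neither $g$ nor $\phi$ is almost everywhere constant on $(-1/2,1/2)$. Then $\tilde\theta-\theta_0=\Gamma^{-1}\mathbb P_0[\omega e\eta]+o_P(n^{-1/2})$, and so*
$$\sqrt n(\tilde\theta-\theta_0)\stackrel{D}{\longrightarrow}N\big(0,\ \Gamma^{-1}E(\omega^2e^2\eta\eta^T)\Gamma^{-1}\big).$$

**Remark 3.** The same expansion holds for the infeasible estimator that knows both links and both indices and uses $\omega\eta$ as an instrument. Averaging over the four cyclic rotations of the blocks replaces $\mathbb P_0$ by the mean over the whole sample. We make no claim of semiparametric efficiency.

**Theorem 3.** *For all $s>0$ and $0<\alpha\le1$,*
$$\sup_{\mathcal P(s,\alpha)}E|\theta^*-\theta_0|\le C\Big\{\Big(\frac{\log n}{n}\Big)^{s/(2s+p)}+\frac{n^{1/(2s)}\log^{3/2}n}{n\sqrt\alpha}\Big\}.$$

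Let $r_n(s,\alpha)$ be the minimax value of $E|\hat\vartheta-\theta_0|$ over $\mathcal P(s,\alpha)$, among all estimators $\hat\vartheta$. Let $r_n^G(s,\alpha)\le r_n(s,\alpha)$ be the same quantity for the submodel in which $X,e,\eta$ are independent and $e,\eta$ are Gaussian. From now on, $M$ is assumed to exceed a constant depending on $p$ and $q$.

**Theorem 4.** *The following bounds hold for large $n$, even if both indices are known.*

*(i) If $0<s<1/2$, then*
$$r_n(s,1)\ge C^{-1}n^{-2s/(2s+1)},\qquad r_n^G(s,1)\ge C^{-1}n^{-1/4-s/(2s+1)}.$$

*(ii) For all $s>0$ and $0\le\alpha\le1$, even if $X$ is known to be uniform on a cube,*
$$r_n^G(s,\alpha)\ge C^{-1}\Big[n^{-1/2}+\min\Big\{\frac1{\log n},\frac1{n\sqrt\alpha}\Big\}\Big].$$

Since $\mathcal P(s,1)\subset\mathcal P(s,\alpha)$, Theorems 1, 3 and 4 give the two thresholds at once.

**Corollary 1.** *The following statements hold for both $r_n$ and $r_n^G$.*

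*(i) For fixed $\alpha>0$, the risk is of exact order $n^{-1/2}$ if $s>1/2$. It is larger by a positive power of $n$ if $s<1/2$.*

*(ii) Let $\alpha=n^{-\nu}$. If $0\le\nu<1$ and $s>1/\{2(1-\nu)\}$, the risk is of exact order $n^{-1/2}$. If $1\le\nu<2$ and $\epsilon>0$, then for all sufficiently large $s$ it lies between $C^{-1}n^{-1+\nu/2}$ and $Cn^{-1+\nu/2+\epsilon}$. If $\nu\ge2$, it is at least $1/(C\log n)$.*

**Remark 4.** We do not determine the exact rate for $s\le1/2$, nor the least smoothness needed at a given $\nu\in(0,1)$. The grid search takes time polynomial in $n$, but with an exponent proportional to $p$.

## 3 Proofs of Theorems

Write $\beta=\beta_0$ and $\gamma=\beta_Z$, and let $g,\phi$ also denote the ridge functions $g(\beta^Tx)$, $\phi(\gamma^Tx)$. Put $F_b=R_bF$ and $\mathcal G^+=\mathcal G\cup\{\beta,\gamma\}$. The letter $A$ stands for $A_0=Y-Z^T\theta_0=g+e$ or for a coordinate of $Z$, and $m_A(x)=E(A|X=x)$. "With high probability" (w.h.p.) means outside an event of probability at most $C/n$. We may assume that $n$ is large.

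The population versions of $\hat D_b^kA$ and $T_A$ are
$$D^k_bA=A\,S_b^kF-S_b^k(Fm_A),\qquad t_A(b,c)=E[\psi\,D^1_bA\;D_c^2Z].$$
The operator $D_b^k$ also acts on functions of $x$, and $D_b^kA=(A-m_A)S_b^kF+D_b^km_A$. Hence
$$t_A(b,c)=\int F\,D_b^1m_A\,D_c^2\phi+\int F\,S_b^1F\,S_c^2F\ {\rm Cov}(A,Z|X=x). \tag{3.1}$$
By C3 the last term vanishes for $A=A_0$.

Let $\beta_n,\gamma_n$ be the points of $\mathcal G$ nearest to $\beta,\gamma$. We only use bandwidths $h_k\ge n^{-2}$, for which $T_A$ and $T_A^*$ are w.h.p. Lipschitz in $(b,c)$ with constant $Cn^6$. Replacing $\beta_n,\gamma_n$ by $\beta,\gamma$ therefore changes them by at most $C/n$. We do this without further comment.

**Proof of Theorem 1.** Put
$$\epsilon_n=\max_{c\in\mathcal G}|T_{A_0}(\beta_n,c)|+\max_{b\in\mathcal G}|T_{A_0}(b,\gamma_n)|,\qquad \lambda_n=\min_{|v|=1}\min_{b\in\mathcal G}v^TT_{Z^Tv}(b,\gamma_n).$$
Taking $b=\beta_n$ in (2.2) gives $\Psi(\theta_0)\le\epsilon_n$. For $\theta\ne\theta_0$, take $c=\gamma_n$ and $v=(\theta_0-\theta)/|\theta_0-\theta|$. Since $T_{Y-Z^T\theta}=T_{A_0}+|\theta_0-\theta|\,T_{Z^Tv}$, we get $\Psi(\theta)\ge\lambda_n|\theta-\theta_0|-\epsilon_n$. As $\Psi(\hat\theta)\le\Psi(\theta_0)$,
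$$\lambda_n|\hat\theta-\theta_0|\le2\epsilon_n. \tag{3.2}$$

Lemmas A.3 and A.4 give $\lambda_n\ge1/C$ w.h.p. By Lemmas A.2 and A.4, w.h.p.,
$$\epsilon_n\le C(h_1/\alpha)^s+Cn^{-1/2}+\sum_{k=0}^2\Big\{\max_c|(\mathbb P_k-P)\ell^k_{\beta,c}|+\max_b|(\mathbb P_k-P)\ell^k_{b,\gamma}|\Big\},$$
where the $\ell^k$ are the functions of Lemma A.4 for $A=A_0$. By Lemma A.6 the sum has expectation at most $Cn^{-1/2}$. On the exceptional event we use $|\hat\theta-\theta_0|\le2M$. ∎

**Proof of Theorem 2.** The proof has two steps.

(I) *The sets $\mathcal G_1$ and $\mathcal G_2$ shrink to the true lines.* By Lemma A.4(b) and Theorem 1, uniformly in $b\in\mathcal G^+$,
$$U^1_{Y-Z^T\hat\theta}(b)=\max_{m\in\mathcal M}\Big|\int Fm\,D_b^1g\Big|+O_P\{(\log n/n)^{1/2}\}.$$
At $b=\beta$, (A.2) bounds the maximum by $Ch_1^s\log^{s+1}n=o(n^{-1/4})$. So $\beta_n\in\mathcal G_1$ with probability tending to one.

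Suppose that $b_n\to b\ne\pm\beta$ along a subsequence. By Lemma A.5, $D^1_{b_n}g$ converges in $L^2(B)$ to $d=gF_b(b^Tx)-R_b(Fg)(b^Tx)$. If $\int Fmd=0$ for every monomial $m$, then $Fd=0$ almost everywhere. In that case $g(\beta^Tx)$ agrees almost everywhere on $B/2$ with a function of $b^Tx$. By Fubini's theorem, $g$ is then almost everywhere constant near each point of $(-1/2,1/2)$, and hence on that interval. This is excluded.

By compactness, the maximum above therefore stays bounded away from zero on $\{b:\sin(b,\beta)\ge\delta\}$, for each $\delta>0$. The same argument applies to $\mathcal G_2$. So there is a sequence $\delta_n\to0$ such that, with probability tending to one, $\beta_n\in\mathcal G_1$, $\gamma_n\in\mathcal G_2$, and
$$\sin(b,\beta)\le\delta_n,\quad\sin(c,\gamma)\le\delta_n\qquad(b\in\mathcal G_1,\ c\in\mathcal G_2). \tag{3.3}$$

(II) *Expansion.* Uniformly over directions satisfying (3.3), Lemma A.5 gives the following limits in $L^2(B)$:
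$$D_b^1g\to0,\quad D_c^2\phi\to0,\quad S_b^1F\to F_\beta(\beta^Tx),\quad S_c^2F\to F_\gamma(\gamma^Tx).$$
All these functions are uniformly bounded. By (3.1) and Lemma A.4, $T_{Z^Tv}(b,c)=\Gamma v+o_P(1)$, uniformly also in $|v|=1$. The matrix $\Gamma$ is positive definite by C1 and C3.

Now take $A=A_0$. The same limits give $\ell^0_{\beta,\gamma}\to\omega e\eta$ in $L^2(P)$. They also give $\ell^1_{\beta,\gamma}\to0$ and $\ell^2_{\beta,\gamma}\to0$, because the conditional expectations in their definitions are $gD^2_\gamma\phi$, $D_\gamma^2\phi$, $\phi D_\beta^1g$ and $D^1_\beta g$. The bias in Lemma A.2 is $o(n^{-1/2})$, since $s>1/2$.

Put $\xi_n=\mathbb P_0[\omega e\eta]$. By Lemmas A.4 and A.6, uniformly along the row $b=\beta_n$, $c\in\mathcal G_2$, along the column $c=\gamma_n$, $b\in\mathcal G_1$, and in $\theta$,
$$T_{Y-Z^T\theta}(b,c)=\xi_n+\Gamma(\theta_0-\theta)+o_P(n^{-1/2})+o_P(1)|\theta-\theta_0|.$$
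The row bounds the criterion of Step 4 from above and the column bounds it from below. Hence the criterion equals $|\xi_n+\Gamma(\theta_0-\theta)|$ up to the same errors. The point $\theta'=\theta_0+\Gamma^{-1}\xi_n$ is feasible with probability tending to one. Comparing the values of the criterion at $\tilde\theta$ and $\theta'$ gives
$$|\Gamma(\tilde\theta-\theta')|\le o_P(n^{-1/2})+o_P(1)|\tilde\theta-\theta'|.$$
So $\tilde\theta-\theta'=o_P(n^{-1/2})$, and the central limit theorem completes the proof. ∎

**Proof of Theorem 3.** We may assume that the claimed bound is below a small constant, since otherwise there is nothing to prove. Put $\kappa=1+\log n/(nh_2)$. Then $h_2\ge n^{-2}$ and $\kappa\log n\le n$.

The usual bias bound and Bernstein's inequality give $\|\hat F-F\|_\infty\le C(\log n/n)^{s/(2s+p)}$ w.h.p. Condition on such an $\hat F$. If $\hat F$ were equal to $F$, the mean of $T_A^*$ would be $t_A$. The conditional mean thus differs from $t_A$ by at most $C\|\hat F-F\|_\infty$.

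By (A.4), w.h.p. $|\hat S_b^kA|\le C\kappa$ on $B$ for all $b\in\mathcal G^+$. Also $\int_B|\hat S_b^kA|\le C\,\mathbb P_k|A|\le C$. Hence
$$\|\hat S_b^kA\|^2_{L^2(B)}\le C\kappa.$$
The last term of $T_A^*$ equals $\mathbb P_1[\psi A\,S_b^1(\hat F\hat S_c^2Z)]$. Given $I_2$, the bound (A.3) applies to it with $\sigma^2,L\le C\kappa$. Its conditional mean is $\mathbb P_2[\psi Z\,S_c^2\{\hat FS_b^1(Fm_A)\}]$, to which (A.3) applies with $\sigma,L\le C$. The second and third terms of $T^*_A$ are treated in the same two steps, starting with the average over $I_0$. The first term needs only one step. Thus w.h.p.
$$\max_{b,c\in\mathcal G^+}|T_A^*-t_A|\le C\Big\{\Big(\frac{\log n}n\Big)^{s/(2s+p)}+\Big(\frac{\kappa\log n}n\Big)^{1/2}\Big\}.$$
The right side is of the order claimed in the theorem, and $(h_1/\alpha)^s=1/n$. Inequality (3.2) holds for $T^*$ as well, so Lemmas A.2 and A.3 finish the proof. ∎

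**Proof of Theorem 4.** We take $q=1$; further coordinates of $Z$ can be independent normal noise. We use Le Cam's bound. Suppose two priors fix $\theta_0$ at values a distance $d$ apart, and the resulting laws of the data are within $1/2$ in total variation. Then the minimax risk is at least $d/4$. By Pinsker's inequality it suffices to make their Kullback–Leibler divergence small. Below, $c_0$ is a small constant.

(i) Let $\beta,\gamma$ be the first two coordinate vectors. Put
$$J=\lceil n^{2/(2s+1)}\rceil,\qquad\tau=c_0J^{-s},\qquad w(u)=\cos(\pi u/2)\,1\{|u|\le1\}.$$
On $[-1,1]$, viewed as a circle, consider the functions
$$w(Ju-j)\cos\{3\pi(Ju-j)/2\},\qquad w(Ju-j)\sin\{3\pi(Ju-j)/2\},\qquad 1\le j\le2J,$$
where $Ju-j$ is reduced modulo $2J$ to $[-J,J)$. List them as $\chi_1,\dots,\chi_{4J}$. Each has integral zero, support of length $2/J$ and Lipschitz constant at most $CJ$. At most four are nonzero at any point, and $\sum_j\chi_j^2=1$. Weights whose squares sum to one serve a similar purpose in Aronow and Lopatto (2026).

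With independent uniform signs $\zeta_{kj}$, put $\xi_k=\sum_j\zeta_{kj}\chi_j(x_k)$ for $k=1,2$. Then $|\xi_k|\le2$ and $E\xi_k^2=1$. Take $g=a\xi_1$ and $\phi=a\xi_2$, with $0<a\le1$ chosen below. The two hypotheses are:

- $H_0$: $X$ is uniform on $[-1,1]^p$, and $\theta_0=\vartheta:=\tau a^2$.
- $H_1$: $X$ has density $1+\tau\xi_1\xi_2$ relative to that uniform law, and $\theta_0=0$.

The second density integrates to one and satisfies C1 for every choice of signs. We use two models for the responses.

- *Binary.* Here $a=1/4$ and $Y,Z\in\{-1,1\}$, with $E(Z|X)=\phi$ and $E(Y|X,Z)=\theta_0Z+g$.
- *Gaussian.* Here $a^4=J^sn^{-1/2}$, and $e,\eta$ are independent standard normal.

Let $\pi_0,\pi_1$ be the densities of one observation given the signs, with the uniform law as reference measure for $x$. Write $\chi^2(\pi_0,\pi_1)=\int(\pi_0-\pi_1)^2/\pi_1$, the integral or sum being over $(y,z)$ only. In both models
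$$\chi^2(\pi_0,\pi_1)\le C\tau^2 \tag{3.4}$$
for all $x$ and all signs. In the binary model the densities are bounded below and differ by $O(\tau)$. In the Gaussian model, use $1+\tau\xi_1\xi_2\ge1/2$ and $E\exp(\vartheta^2Z^2)-1\le C\vartheta^2$.

Call $\zeta_{kj}$ active at $X_i$ if $\chi_j(X_{ik})\ne0$. Reveal to the statistician every sign that is active at two or more observations. This can only increase the divergence. Each remaining sign affects at most one observation. The likelihood under $H_l$ is therefore the prior probability of the revealed signs times $\prod_i\bar\pi_{li}$, where $\bar\pi_{li}$ is the average of $\pi_l(O_i)$ over the remaining signs.

Under $H_0$, given the design and the revealed signs, $(Y_i,Z_i)$ has density $\bar\pi_{0i}$. From $\log u\le u-1$ we obtain
$$\int\bar\pi_{0i}\log(\bar\pi_{0i}/\bar\pi_{1i})\le\chi^2(\bar\pi_{0i},\bar\pi_{1i})+1-\int\bar\pi_{1i}.$$
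Under $H_0$ the signs are independent of the design, so the last integral has expectation $1+\tau E(\xi_1\xi_2)=1$. The probability that observation $i$ has a revealed active sign is at most $Cn/J$. In that case (3.4) applies, by the joint convexity of $\chi^2$. Hence the divergence of $H_0$ from $H_1$ is at most
$$C\tau^2n^2/J+4n\sup_x\chi^2(E\pi_0,E\pi_1), \tag{3.5}$$
where $E$ averages over all the signs. The first term is at most $Cc_0^2$.

In the binary model, $E\pi_0=(1+\vartheta yz)/4$ and $E\pi_1=(1+\tau a^2yz)/4$ coincide. Since $\vartheta\asymp n^{-2s/(2s+1)}$, the first bound follows.

In the Gaussian model, let $\varphi$ be the standard normal density, and put $p_k(y)=E\varphi(y-a\xi_k)$ and $q_k(y)=E\{\xi_k\varphi(y-a\xi_k)\}$. Then
$$E\pi_0=p_1(y-\vartheta z)p_2(z),\qquad E\pi_1=p_1(y)p_2(z)+\tau q_1(y)q_2(z).$$
Because $\xi_k$ is symmetric and bounded with unit variance,
$$\frac{p_k}\varphi=1+O(a^2e^{C|y|}),\qquad \frac{p_k'}\varphi=-y+O(a^2e^{C|y|}),\qquad\frac{q_k}\varphi=ay+O(a^3e^{C|y|}),$$
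and $|p_k''|\le C\varphi e^{C|y|}$. Expand $E\pi_0$ to first order in $\vartheta$. The leading terms $\vartheta yz\varphi(y)\varphi(z)$ of the two expansions cancel. As $\vartheta\le a^2$,
$$|E\pi_0-E\pi_1|\le C\vartheta a^2\varphi(y)\varphi(z)\exp\{C(|y|+|z|)+\vartheta|yz|\}.$$
Jensen's inequality gives $E\pi_1\ge\varphi(y)\varphi(z)/C$. So the second term of (3.5) is at most $Cn\vartheta^2a^4=Cc_0^2$. Finally, $\vartheta=c_0J^{-s/2}n^{-1/4}$, which gives the second bound.

(ii) The term $n^{-1/2}$ follows from the linear model with $g=\phi=0$. For the other term, let $X$ be uniform on $[-1,1]^p$, let $\beta$ be the first coordinate vector, and let $\gamma=(\sqrt{1-\alpha^2},\alpha,0,\dots,0)^T$. Put
$$\Delta=\max(2\alpha,n^{-2}),\qquad j(u)=\lfloor u/\Delta\rfloor,\qquad a^2=c_0\min\{1/\log n,\ 1/(n\sqrt\Delta)\}.$$
Since $|\beta^TX-\gamma^TX|\le\Delta$, we have $|j(\beta^TX)-j(\gamma^TX)|\le1$.

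Under $H_1$, take $\theta_0=0$, standard normal errors, and
$$g(u)=a\zeta_{j(u)},\qquad\phi(u)=a\{\zeta_{j(u)-1}+\zeta_{j(u)}+\zeta_{j(u)+1}\}\qquad(|u|\le2),$$
where the $\zeta_j$ are now independent standard normal. Both links are zero elsewhere. Given the design, the responses are centered Gaussian with a covariance matrix $\Sigma_1\ge I$. Whatever the design, every pair $(Y_i,Z_i)$ has covariance
$$\Sigma=\begin{pmatrix}1+a^2&a^2\\a^2&1+3a^2\end{pmatrix}.$$
The block linking observations $i\ne k$ has entries at most $3a^2$, and it vanishes unless $|\beta^T(X_i-X_k)|<5\Delta$.

Under $H_0$, let $(Y,Z)\sim N(0,\Sigma)$ be independent of $X$. This law belongs to the Gaussian submodel, with $g=\phi=0$ and $\theta_0=a^2/(1+3a^2)$. The covariance matrix $\Sigma_0$ of the responses is block diagonal, and $I\le\Sigma_0\le5I$.

The eigenvalues $\lambda$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ are at least $1/5$, so $\lambda-1-\log\lambda\le5(\lambda-1)^2$. With $\|\cdot\|_F$ the Frobenius norm, the divergence of $H_1$ from $H_0$ is therefore at most
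$$C\,E\|\Sigma_1-\Sigma_0\|_F^2\le Ca^4n^2\Delta\le Cc_0^2.$$
At most $Cn^2$ of the $\zeta_j$ are used and $a^2\le c_0/\log n$, so both links are bounded by one with prior probability tending to one. Conditioning the prior on this event changes the mixture by $o(1)$ in total variation. Le Cam's bound completes the proof. ∎

## APPENDIX

Lemmas A.1–A.3 concern population quantities, and hold whenever $h_1\to0$ and $h_2=h_1/\log n$. Lemma A.4 linearizes $T_A$. Lemmas A.5 and A.6 control the linear terms along the true row and column.

We begin with some elementary facts. On functions supported in $B$, the maps $R_b$ and $S_b^k$ are bounded in the supremum norm, in $\|\cdot\|_r$ and in $L^2$, uniformly in $b$ and $h_k$. Here and below, $L^2$ norms of ridge functions are taken over $B$. All moments of $K$ of positive order vanish, so $\|G-K_h*G\|_\infty\le Ch^r\|G\|_r$ for $0<r\le s$.

Let $m(x)=\rho(b^Tx)$ with $|\rho|\le M$, let $w$ be bounded and supported in $B$, and put $G=R_bw$. Since $K$ is even,
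$$\int w\,D_b^km\,dx=\int\rho\,\{G\,(K_{h_k}*F_b)-F_b\,(K_{h_k}*G)\}\,du. \tag{A.1}$$
Adding and subtracting $GF_b$ inside the braces gives
$$\Big|\int w\,D_b^km\,dx\Big|\le Ch_k^r\|R_bw\|_r,\qquad0<r\le s. \tag{A.2}$$

We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Chapter 2]. If each of $N\ge2$ functions $\ell$ satisfies $P|\ell|^j\le j!\,\sigma^2L^{j-2}$ for all $j\ge2$, then
$$E\max_\ell|(\mathbb P_k-P)\ell|\le C\{\sigma(\log N/n)^{1/2}+L\log N/n\}. \tag{A.3}$$
If $N\le n^C$, the maximum itself obeys this bound w.h.p., with $\log n$ in place of $\log N$.

Call $a(O)$ a *multiplier* if it vanishes for $X\notin B$ and $E(|a|^j\,|X)\le j!\,C^j$ for all $j$. By C2 and C3, $\psi$ times a product of at most two responses $A$ is a multiplier. For $\ell=a(O)u(X)$ we may take $\sigma=C\|u\|_{L^2(B)}$ and $L=C\sup_B|u|$.

In particular, for $n^{-2}\le h_k\le1$, w.h.p.,
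$$\max_{b\in\mathcal G^+}\sup_{x\in B}|\hat S_b^kA-S_b^k(Fm_A)|\le C\Big\{\Big(\frac{\log n}{nh_k}\Big)^{1/2}+\frac{\log n}{nh_k}\Big\}, \tag{A.4}$$
and the same holds for $A=1$. To see this, apply (A.3) on a grid of mesh $n^{-5}$ for $b^Tx$, and note that the difference is w.h.p. Lipschitz in $b^Tx$ with constant $Cn^4$.

**Lemma A.1.** *Let $\rho$ be a bounded Borel function, let $H$ be supported in $B$, and let $\sin(b,c)\ge\delta>0$. Then*
$$\|R_b\{\rho(c^Tx)H(x)\}\|_s\le C\delta^{-s}\|\rho\|_\infty\|H\|_s.$$

**Proof.** The vector $d=\{b-(b^Tc)c\}/\sin^2(b,c)$ satisfies $b^Td=1$, $c^Td=0$ and $|d|\le1/\delta$. The function to be bounded is therefore
$$u\mapsto\int_{b^\perp}\rho(c^Ty)H(y+ud)\,dy.$$
Derivatives and increments in $u$ fall on $H$ only, and sections of $B$ have bounded measure. ∎

**Lemma A.2.** *For all unit vectors $b$ and $c$,*
$$|t_{A_0}(\beta,c)|+|t_{A_0}(b,\gamma)|\le C(h_1/\alpha)^s.$$

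**Proof.** By (3.1), $t_{A_0}(\beta,c)=\int(w_1-w_2)D_\beta^1g$, where $w_1=\phi FS_c^2F$ and $w_2=FS_c^2(F\phi)$. By (A.2) it suffices to show that $\|R_\beta w_j\|_s\le C\alpha^{-s}$ for $j=1,2$.

For $w_1$, apply Lemma A.1 with $H=FS_c^2F$. For $w_2$, the triangle inequality leaves two cases.

- If $\sin(c,\beta)\ge\alpha/2$, apply Lemma A.1 with $H=F$, noting that $S_c^2(F\phi)$ is a bounded ridge function in direction $c$.
- If $\sin(c,\gamma)\ge\alpha/2$, Lemma A.1 gives $\|R_c(F\phi)\|_s\le C\alpha^{-s}$. Then $\|w_2\|_s\le C\alpha^{-s}$, and the same bound holds for $R_\beta w_2$.

The column is treated symmetrically, using $h_2\le h_1$. ∎

**Lemma A.3.** *For large $n$ and all unit vectors $b$ and $v$, we have $v^Tt_{Z^Tv}(b,\gamma)\ge1/C$.*

**Proof.** Put $r=\min(s,1)$ and $m=v^T\phi=\rho(\gamma^Tx)$. All $o(1)$ terms below are uniform. We have $S_b^kF=F_b(b^Tx)+o(1)$. Both $F$ and $F_b(b^Tx)$ are nonnegative, and they are bounded away from zero on $B/4$. By C3, the second term of (3.1) therefore contributes at least $1/C$. It remains to prove that $\int F\,D_b^1m\,D_\gamma^2m\ge-o(1)$.

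Write $D_b^1m=mS_b^1F-S_b^1(Fm)$. Since $\|FS_b^1(Fm)\|_r\le Ch_1^{-r}$, (A.2) shows that the second part contributes $O\{(h_2/h_1)^r\}=o(1)$.

For the first part, put $H=R_\gamma\{F\,F_b(b^Tx)\}\ge0$, so that $\|H\|_r\le C$. By (A.1), the contribution is
$$\int\rho^2HF_\gamma-\iint K_{h_2}(u-u')\rho(u)\rho(u')F_\gamma(u)H(u')\,du\,du'+o(1).$$
Let $W=(HF_\gamma)^{1/2}$. The difference $F_\gamma(u)H(u')-W(u)W(u')$ is at most $C|u-u'|^{r/2}$ in absolute value, and it vanishes for $|u|>1$. The last display thus equals
$$\|\rho W\|_2^2-\langle\rho W,K_{h_2}*(\rho W)\rangle+o(1).$$
The Fourier transform of $K$ is at most one, so Plancherel's theorem gives the claim. ∎

**Lemma A.4.** *Use the bandwidths (2.1), and define*
$$\begin{aligned}
\ell^0_{b,c}&=\psi\,D_b^1A\;D_c^2Z,\\
\ell^1_{b,c}&=\psi\,\big\{S_b^1(F\,E[A\,D_c^2Z|X])-A\,S_b^1(F\,E[D_c^2Z|X])\big\},\\
\ell^2_{b,c}&=\psi\,\big\{S_c^2(F\,E[Z\,D_b^1A|X])-Z\,S_c^2(F\,E[D_b^1A|X])\big\}.
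\end{aligned}$$
*The following hold w.h.p., uniformly in $b,c\in\mathcal G^+$ and $m\in\mathcal M$.*

*(a) We have*
$$T_A(b,c)=t_A(b,c)+\sum_{k=0}^2(\mathbb P_k-P)\ell^k_{b,c}+O\{(n\log n)^{-1/2}\}.$$
*In particular, $|T_A-t_A|\le C(\log n/n)^{1/2}$.*

*(b) For $k=1,2$, we have $|\mathbb P_0[\psi m\hat D_b^kA]-\int FmD_b^km_A|\le C(\log n/n)^{1/2}$.*

**Proof.** Put $\Delta_1=\hat D_b^1A-D_b^1A$ and $\Delta_2=\hat D_c^2Z-D_c^2Z$. By (A.4), w.h.p. $\Delta_1=Au_1(X)-u_2(X)$ with $|u_1|,|u_2|\le C/\log n$ on $B$, and similarly for $\Delta_2$.

Let $P$ integrate over a new observation. Fubini's theorem gives
$$P[\psi\Delta_1D_c^2Z]=(\mathbb P_1-P)\ell^1_{b,c},\qquad P[\psi\Delta_2D_b^1A]=(\mathbb P_2-P)\ell^2_{b,c}.$$
The remainder in (a) is therefore
$$(\mathbb P_0-P)\big[\psi\{\Delta_1D_c^2Z+\Delta_2D_b^1A+\Delta_1\Delta_2\}\big]+P[\psi\Delta_1\Delta_2].$$
Given $I_1$ and $I_2$, the bound (A.3) applies to the first term with $\sigma,L\le C/\log n$. Given $I_2$, the second term is $(\mathbb P_1-P)$ applied to $\ell^1_{b,c}$ with $\Delta_2$ in place of $D_c^2Z$, and again $\sigma,L\le C/\log n$. This proves the expansion. The last claim in (a) follows from (A.3) with $\sigma,L\le C$.

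For (b), apply (A.3) given $I_k$, and then apply it to the conditional mean $\mathbb P_k[\psi\{S_b^k(Fmm_A)-AS_b^k(Fm)\}]$. In both steps $\sigma,L\le C$. ∎

The next lemma requires no smoothness of $w$. It says that the sphere can be reparametrized so that smoothing along $c$ becomes Hölder continuous in $c$, uniformly in the bandwidth.

**Lemma A.5.** *Let $w$ be supported in $B$ with $|w|\le C$. There is a continuous map $\Lambda$ from the unit sphere into $[-C,C]^p$, depending on $w$ but not on the bandwidth, such that*
$$\|S_c^kw-S_{c'}^kw\|^2_{L^2(B)}\le C|\Lambda(c)-\Lambda(c')|.$$
*Consequently, for $0<\delta\le1$, the family $\{S_c^kw:|c|=1\}$ is covered by $(C/\delta)^{2p}$ balls of radius $\delta$ in $L^2(B)$. Moreover, $S_{c_n}^kw\to R_cw(c^Tx)$ in $L^2(B)$ whenever $\sin(c_n,c)\to0$ and $h_k\to0$.*

**Proof.** In this proof hats denote Fourier transforms. Let $\chi$ be smooth, compactly supported and equal to one on $B$. We have
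$$S_c^kw(x)=(2\pi)^{-1}\int\hat K(h_k\tau)\,\hat w(\tau c)\,e^{i\tau c^Tx}\,d\tau.$$
Since $w=\chi w$, the Fourier transform of $\chi S_c^kw$ at $\zeta$ is a constant multiple of
$$\int\hat w(\xi)\int\hat K(h_k\tau)H(\tau c)\,d\tau\,d\xi,\qquad H(y)=\hat\chi(\zeta-y)\hat\chi(y-\xi).$$
As $\hat\chi$ is a Schwartz function,
$$|H(y)|+|\nabla H(y)|\le C(1+|\zeta-\xi|)^{-p-1}(1+|y-\xi|)^{-5}.$$
It follows that
$$|H(\tau c)-H(\tau c')|\le C(1+|\zeta-\xi|)^{-p-1}\min(1,|\tau||c-c'|)\sum_{c''\in\{c,c'\}}(1+|\tau c''-\xi|)^{-5}.$$

Put $\varrho=1+|\xi|$, and let $d_\xi(c)$ be one plus the distance from $\xi$ to the line spanned by $c$. Using $|\tau|\le\varrho(1+|\tau c''-\xi|)$ and integrating over $\tau$, we obtain
$$\int|H(\tau c)-H(\tau c')|\,d\tau\le C(1+|\zeta-\xi|)^{-p-1}Q(\xi),$$
where
$$Q(\xi)=\min(1,\varrho|c-c'|)\,\{d_\xi(c)^{-2}+d_\xi(c')^{-2}\}\le2.$$
Young's inequality and Plancherel's theorem now give
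$$\|S_c^kw-S_{c'}^kw\|_{L^2(B)}^2\le C\int Q^2|\hat w|^2\le C\int Q|\hat w|^2. \tag{A.5}$$

For $\xi\ne0$, let $a=\xi/|\xi|$ and define the bounded increasing functions
$$\lambda_{\xi,l}(u)=\arctan\{\varrho(u-a_l)\}+\arctan\{\varrho(u+a_l)\},\qquad1\le l\le p.$$
We have $\min_\pm|c\pm a|\le\sqrt2\sin(a,c)$, so $\varrho\min_\pm|c\pm a|\le2d_\xi(c)$. Hence $\lambda'_{\xi,l}(u)\ge\varrho/\{10d_\xi(c)^2\}$ whenever $|u-c_l|\le1/\varrho$. The same holds with $c'$ in place of $c$. Applying this to a coordinate that maximizes $|c_l-c'_l|$ shows that
$$Q(\xi)\le C\sum_l|\lambda_{\xi,l}(c_l)-\lambda_{\xi,l}(c_l')|.$$
Put $\Lambda_l(c)=\int\lambda_{\xi,l}(c_l)|\hat w(\xi)|^2d\xi$. For each $l$, the sign of $\lambda_{\xi,l}(c_l)-\lambda_{\xi,l}(c_l')$ does not depend on $\xi$, so the absolute value can be taken outside the integral in (A.5). This proves the inequality. Continuity of $\Lambda$ follows by dominated convergence.

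For the covering bound, divide $[-C,C]^p$ into cubes of side $\delta^2/C$. The last claim follows from the continuity of $\Lambda$, the identity $S^k_{-c}=S^k_c$, and the convergence $K_h*R_cw\to R_cw$ in $L^2$. ∎

**Lemma A.6.** *For $A=A_0$ and $k=0,1,2$,*
$$E\max_{c\in\mathcal G^+}|(\mathbb P_k-P)\ell^k_{\beta,c}|\le Cn^{-1/2}.$$
*For a fixed law and any $\delta_n\to0$,*
$$E\max_{c\in\mathcal G^+:\ \sin(c,\gamma)\le\delta_n}|(\mathbb P_k-P)(\ell^k_{\beta,c}-\ell^k_{\beta,\gamma})|=o(n^{-1/2}).$$
*The corresponding statements hold for $\ell^k_{b,\gamma}$.*

**Proof.** Substitute $D_c^2Z=ZS_c^2F-S_c^2(F\phi)$ in the definitions. Each coordinate of $\ell^k_{\beta,c}$ becomes a sum of at most four terms $a(O)u_c(X)$, where $a$ is a multiplier not depending on $c$, and
$$u_c=S_c^2w\qquad\text{or}\qquad u_c=S_\beta^1(w'S_c^2w).$$
Here $w$ and $w'$ are bounded, supported in $B$, and do not depend on $c$. By Lemma A.5, each family $\{u_c\}$ is uniformly bounded and has covering numbers at most $(C/\delta)^{2p}$ in $L^2(B)$.

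Consider a subfamily containing $u_\gamma$, of diameter at most $C2^{-j_0}$ with $j_0\ge0$. Chain from $u_\gamma$ along nets of radii $C2^{-j}$, for $j_0\le j\le\lceil\log_2\log n\rceil$. The links at level $j$ have $\sigma\le C2^{-j}$, $L\le C$ and $\log N\le C(j+1)$. The final links, which join the finest net to the points of $\mathcal G^+$, have $\sigma\le C/\log n$, $L\le C$ and $\log N\le C\log n$. Summing (A.3) over the levels gives
$$E\max_c|(\mathbb P_k-P)\{a(u_c-u_\gamma)\}|\le Cn^{-1/2}\Big\{\sum_{j\ge j_0}2^{-j}\sqrt{j+1}+(\log n)^{-1/2}\Big\}.$$
The first claim follows with $j_0=0$, because $E|(\mathbb P_k-P)(au_\gamma)|\le Cn^{-1/2}$.

For the second claim, it suffices that the diameter of $\{u_c:\sin(c,\gamma)\le\delta_n\}$ tends to zero. When $w$ is $F$ or $F\phi$, this follows from the last statement of Lemma A.5. The only other choices are $w=F\phi D_\beta^1g$ and $w=FD_\beta^1g$, and these tend to zero in $L^2$.

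The column is handled by exchanging the roles of the two residuals. ∎
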